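# An Exact Parallel Algorithm for Symmetry Preserving Matrix Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** The iteration of Knight, Ruiz and Uçar drives the ∞-norms of the rows and columns of a matrix to one at the linear rate 1/2. It preserves symmetry, is independent of permutations and runs in parallel, but in general it does not terminate. We give a deterministic algorithm which has these three properties and does terminate. In exact arithmetic it scales any $m\times n$ matrix without a zero row or column in $O(\log^5(m+n))$ parallel rounds, whatever the values of the entries. A simpler randomised algorithm, which is permutation independent in distribution, needs $O(\log(m+n))$ rounds with high probability and linear expected work. We show that a deterministic, permutation independent method for symmetric matrices which only exchanges information along nonzeros needs linearly many rounds to be exact. For finite $p$, we prove that the original iteration converges in the $p$-norm for every matrix without a zero row or column, which removes the hypothesis of support.

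**Key-words:** Sparse matrices, matrix scaling, equilibration, parallel algorithms

## 1 Introduction

Let $\mathbf A\in\mathbb R^{m\times n}$ have no zero row or column. We seek positive diagonal matrices $\mathbf D$ and $\mathbf E$ such that every row and column of $\mathbf{DAE}$ has ∞-norm one, and we call such a scaling *exact*. Normalising the rows and then the columns produces one, but destroys symmetry. The difficulty is to have $\mathbf D=\mathbf E$ when $\mathbf A$ is symmetric, as is assumed in the stability analysis of Bunch and Parlett [6].

Two kinds of method are available. Bunch's algorithm [5] is exact and takes linear time, but it treats the rows one after another and its result depends on their order. Rothblum, Schneider and Schneider [19] give a finite sequential algorithm for prescribed row maxima. The iteration of Knight, Ruiz and Uçar [14], called the KRU iteration below, divides each entry by the square roots of the norms of its row and column. It preserves symmetry, is independent of permutations and is easily parallelised [2]. The central result of [14] is that it converges linearly at the rate 1/2. That rate is sharp, and already for $2\times2$ matrices the iteration need not terminate.

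We show that exactness is compatible with all the advantages of the KRU iteration. Theorem 1 replaces linear convergence by termination in a polylogarithmic number of rounds, which depends neither on the values of the entries nor on a tolerance. Theorem 2 gives a short randomised algorithm whose expected work matches that of Bunch. We know of no earlier exact symmetry preserving algorithm with polylogarithmic parallel time, even among those that depend on the ordering. For finite $p$, Theorem 3 extends the convergence of the scaled matrices in [14, Theorem 1] from square matrices with support to all matrices without a zero row or column.

Several tools come from parallel graph algorithms. Random selection, its analysis by degrees and its derandomisation go back to work on maximal independent sets [1, 13, 15, 16, 17]. The idea that a symmetric step should either saturate a constraint or break a tie is used for edge packing by Åstrand and Suomela [3]. Two further observations make these tools work here. Fixing one scaling factor resolves a whole tail of the conflicts at each neighbour (Lemma 1). Also, logarithmically many steps of colour refinement suffice for a symmetric step to shrink every class of tied vertices by a constant factor (Lemma 3).

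Section 2 presents and analyses the algorithms and compares them with the earlier ones. Section 3 treats the other norms, and Section 4 concludes. The derandomisation is in Appendix A.

## 2 The algorithm

Put $N=m+n$. Let nnz be the number of nonzeros of $\mathbf A$, let $d$ be the largest number in any row or column, and put $\ell=\lceil\log_2(2d)\rceil$.

We assume exact arithmetic. A *round* is a constant number of elementwise operations, sorts, and segmented sums or minima on arrays of length $O(\mathrm{nnz})$. One KRU step is a round. On a PRAM a round takes $O(\log N)$ time with $O(\mathrm{nnz})$ processors [7]. Lists of length at most $d$ and total length $O(\mathrm{nnz})$ can be ranked lexicographically in $O(\ell)$ rounds by repeated doubling [12].

**Theorem 1.** *There is a deterministic algorithm which, given $\mathbf A\in\mathbb R^{m\times n}$ without a zero row or column, returns an exact scaling $(\mathbf D,\mathbf E)$ and has the following properties.*

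1. *It stops after $O(\ell^2\log^3N)$ rounds, and hence after $O(\log^5N)$ rounds.*
2. *For permutation matrices $\mathbf P$ and $\mathbf Q$, it returns $(\mathbf{PDP}^T,\mathbf Q^T\mathbf{EQ})$ on $\mathbf{PAQ}$.*
3. *It returns $(\mathbf E,\mathbf D)$ on $\mathbf A^T$. In particular, $\mathbf D=\mathbf E$ if $\mathbf A$ is symmetric.*

*A variant using random bits stops after $O(\ell\log^2N)$ rounds in expectation. It is also exact, and it satisfies 2 and 3 when the same bits are used in the runs being compared.*

It is convenient to work with logarithms. The graph of a symmetric matrix $\mathbf M$ has an edge $ij$ of weight $w_{ij}=-\log|m_{ij}|$ for every nonzero $m_{ij}$. For the scaling matrix $\operatorname{diag}(e^{x_i})$, the *slack* of this edge is
$$s_{ij}=w_{ij}-x_i-x_j .$$
The vector $\mathbf x$ is *feasible* if all slacks are nonnegative. A vertex is *tight* if it has an edge of slack zero. Thus a scaling is exact when it is feasible and every vertex is tight. For a general $\mathbf A$ we use
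$$\mathbf M=\begin{pmatrix}\mathbf 0&\mathbf A\\ \mathbf A^T&\mathbf 0\end{pmatrix}\tag{1}$$
and read $\mathbf D$ and $\mathbf E$ from the two parts of $\mathbf x$.

In this notation the KRU iteration starts from $\mathbf x=\mathbf 0$ and repeats
$$x_i\leftarrow x_i+\tfrac12\min_j s_{ij}\qquad\text{for all } i.\tag{2}$$
The vector $\mathbf x$ is feasible after one step. Our algorithms begin with this step and afterwards only increase $\mathbf x$. They add, subtract, halve and compare logarithms, so they can equally be run on the magnitudes with products, quotients and square roots.

### 2.1 Fixing the scaling factors

A *capped problem* consists of a graph without loops, numbers $s_{ij}$ on its edges, and finite caps $b_i\ge0$ with $b_i\le s_{ij}$ for every edge at $i$. A *solution* is a vector $\mathbf y$ such that

- $0\le y_i\le b_i$ for every vertex, and $y_i+y_j\le s_{ij}$ for every edge;
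- every vertex $i$ has $y_i=b_i$, or has an edge with $y_i+y_j=s_{ij}$.

We build a solution by fixing vertices. Initially every vertex is *free* and has the upper bound $u_i=b_i$. The *conflict graph* $H$ consists of the free vertices and those edges between them for which $u_i+u_j>s_{ij}$. To *fix* an independent set $I$ of $H$, we put $y_i=u_i$ for $i\in I$ and update each remaining free vertex by
$$u_j\leftarrow\min\Big(u_j,\ \min_{i\in I,\ ij\in H}(s_{ij}-u_i)\Big).$$

**Lemma 1.** *Suppose that independent sets of $H$ are fixed in succession.*

1. *The graph $H$ never gains an edge, and $\mathbf y$ is a solution once all vertices are fixed.*
2. *Suppose that $ij\in H$ and that $i$ is fixed in the current step. Then every edge $i'j\in H$ with $s_{i'j}-u_{i'}\ge s_{ij}-u_i$ leaves $H$. Here the bounds are those before the step.*

*Proof.* The bounds never increase, so $H$ gains no edge. An edge between free vertices that is not in $H$ has $s_{ij}-u_i\ge u_j$, and including it in the update would change nothing. Hence every free vertex satisfies
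$$u_j=\min\Big(b_j,\ \min_{i\text{ a fixed neighbour of }j}(s_{ij}-y_i)\Big).\tag{3}$$
This is nonnegative, since $y_i\le b_i\le s_{ij}$.

If the ends of an edge are fixed at different times, its constraint holds by (3). If they are fixed together, it holds because the edge is not in $H$. When $j$ is fixed, $y_j$ equals one of the terms in (3). This proves 1.

For 2, the new bound at $j$ is at most $s_{ij}-u_i\le s_{i'j}-u_{i'}$, and $u_{i'}$ does not increase. □

### 2.2 Random priorities

We first give the simple algorithm. A symmetric matrix is treated directly, and any other matrix through (1).

**Algorithm 1: Exact scaling of a symmetric matrix with random priorities**

1. Perform one step (2) from $\mathbf x=\mathbf 0$ and compute the slacks.
2. Form the capped problem on the edges $ij$ with $i\ne j$, with $b_i=\min(s_{ii}/2,\ \min_{j\ne i}s_{ij})$. Absent edges count as $+\infty$.
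3. While there is a free vertex, let each free vertex draw an independent uniform number from $[0,1]$. Fix the vertices whose number is smaller than those of all their neighbours in $H$.
4. Return $\mathbf x+\mathbf y$.

**Theorem 2.** *Let $\mathbf M$ be symmetric, with nnz nonzeros and no zero row. Algorithm 1 returns an exact symmetric scaling, and its expected total work is $O(\mathrm{nnz})$. For $0<\eta<1$, with probability at least $1-\eta$ the loop is executed at most $16\log(\mathrm{nnz}/\eta)+2$ times. The distribution of the output is independent of symmetric permutations, in the sense that it is permuted along with $\mathbf M$.*

*Proof.* By Lemma 1, $\mathbf y$ solves the capped problem. The caps take care of the diagonal entries, so $\mathbf x+\mathbf y$ is feasible. A vertex with $y_i=b_i$ has used up the slack of an edge or of its loop. Thus every vertex is tight. The statement on permutations holds because the algorithm never uses the indices.

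Consider one execution of the loop. Write $|H|$ for the number of edges of $H$ and $d_j$ for the degree of $j$ in $H$. Order the neighbours $i$ of $j$ by increasing $s_{ij}-u_i$, and let $t_j(i)$ be the number of neighbours from $i$ onwards in this order. The numbers $t_j(i)$ take each of the values $1,\dots,d_j$ once.

Let $F_{ij}$ be the event that $i$ draws the smallest number among all neighbours of $i$ or of $j$. This set contains $i$ and $j$, and $F_{ij}$ has probability at least $1/(d_i+d_j)$. For a given $j$ these events are disjoint. On $F_{ij}$ the vertex $i$ is fixed, and by Lemma 1 at least $t_j(i)$ edges at $j$ leave $H$.

Let $g_j$ be the number of neighbours $i$ of $j$ with $d_i\le d_j$. The expected number of edges lost at $j$ is at least
$$\frac{1+2+\dots+g_j}{2d_j}\ge\frac{g_j^2}{4d_j}.$$
We have $\sum_jg_j\ge|H|$ and $\sum_jd_j=2|H|$, and every edge has two ends. By the Cauchy–Schwarz inequality, the expected number of edges lost is at least
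$$\frac12\sum_{j:\,d_j>0}\frac{g_j^2}{4d_j}\ge\frac{(\sum_jg_j)^2}{8\sum_jd_j}\ge\frac{|H|}{16}.$$

After $k$ executions, the expectation of $|H|$ is therefore at most $\mathrm{nnz}\cdot e^{-k/16}$. Once $H$ has no edge, one more execution fixes all remaining vertices. Markov's inequality gives the bound on the number of executions.

An execution only visits the vertices and edges of $H$, and isolated vertices are fixed at once. The expected costs thus form a geometric series with sum $O(\mathrm{nnz})$. □

### 2.3 Coloured problems

Independent random numbers separate vertices that the matrix itself does not distinguish. To obtain Theorem 1, we shall make choices for colours instead of vertices.

Consider a capped problem with at most $N$ vertices, $O(\mathrm{nnz})$ edges and degrees at most $d$. Suppose that each vertex has a colour $\chi(i)\in\{0,\dots,N-1\}$ and that adjacent vertices have different colours. Let $\Gamma_j$ be the set of colours of the neighbours of $j$ in $H$. For any set $S$ of colours,
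$$I(S)=\{i\text{ free}:\ \chi(i)\in S,\ \Gamma_i\cap S=\emptyset\}$$
is independent in $H$.

**Algorithm 2: Solution of a coloured capped problem**

1. Let $q$ be the largest power of two not exceeding $d$.
2. Call a free vertex $j$ *heavy* if $|\Gamma_j|\ge q$. While there is a heavy vertex, select a set $S$ as described below and fix $I(S)$.
3. If $q>1$, halve $q$ and return to step 2. Otherwise $H$ has no edge; fix all free vertices.

Throughout step 2, every free vertex has $|\Gamma_j|<2q$. For a heavy vertex $j$ and a colour $c\in\Gamma_j$, define the *key* of $c$ at $j$ as
$$\min\{s_{ij}-u_i:\ ij\in H,\ \chi(i)=c\}.$$
Let $R_j$ consist of the $q$ colours with the smallest keys, ties being resolved by colour number.

For $c\in R_j$, take as *representative* a neighbour $i$ that attains the key and, subject to this, has the lexicographically least set $\Gamma_i$. Write $\Gamma_{j,c}$ for this set. It is uniquely determined even if the vertex is not, and it does not contain $c$. Define
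$$\Psi(S)=\sum_{j\text{ heavy}}\Bigg[\,|R_j\cap S|-\binom{|R_j\cap S|}{2}-\sum_{c\in R_j\cap S}|\Gamma_{j,c}\cap S|\,\Bigg].\tag{4}$$

Let $h$ be the number of heavy vertices. The deterministic version selects a set with $\Psi(S)\ge3h/32$ by the procedure of Appendix A. The random version includes each colour number in $S$ independently with probability $1/(4q)$.

**Lemma 2.** *Algorithm 2 returns a solution. The deterministic version takes $O(\ell^2\log^2N)$ rounds, and the random version takes $O(\ell\log N)$ rounds in expectation. Both commute with relabellings of the vertices that carry along the slacks, caps and colours, provided that the same random bits are used.*

*Proof.* The output is a solution by Lemma 1.

Suppose that the representative of some $c\in R_j$ is fixed. By part 2 of Lemma 1, every remaining neighbour of $j$ in $H$ has a colour whose key was strictly smaller than that of $c$. Such colours lie in $R_j\setminus\{c\}$. Hence $j$ ceases to be heavy, and it stays so for this value of $q$.

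The bracket in (4) is at most one. It is at most zero if no representative of $j$ lies in $I(S)$, because each term of the inner sum is then at least one. So fixing $I(S)$ removes at least $\Psi(S)$ heavy vertices.

Expanding (4) gives
$$\Psi(S)=\sum_{c\in S}\alpha_c-\sum_{\{c,c'\}\subseteq S}\beta_{cc'},\tag{5}$$
where the second sum is over pairs of distinct colours. The coefficients are nonnegative and satisfy
$$\sum\alpha_c=qh,\qquad \sum\beta_{cc'}\le h\Big(\frac{q^2}2+2q^2\Big).$$
For the random set $S$, the expectation of $\Psi(S)$ is therefore
$$\frac1{4q}\sum\alpha_c-\frac1{16q^2}\sum\beta_{cc'}\ \ge\ \frac h4-\frac{5h}{32}=\frac{3h}{32}.\tag{6}$$

Each selection thus multiplies $h$ by at most $29/32$, surely in one version and in conditional expectation in the other. There are $O(\log N)$ selections for each of the at most $\ell$ values of $q$, in expectation for the random version. A random selection takes $O(1)$ rounds, as it needs no representatives. A deterministic selection takes $O(\ell\log N)$ rounds by Lemma 4.

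Finally, the heavy vertices, the coefficients in (5) and the sets $I(S)$ are defined without reference to vertex labels. The selected set depends only on $q$ and these coefficients, or on $q$ and the random bits. □

### 2.4 Termination

We now construct the colours. Vertices that have not been distinguished form a class, and an edge inside a class is handled by allowing each end at most half of its slack.

**Algorithm 3: Exact, permutation independent scaling**

1. Form the graph of (1) and perform one step (2) from $\mathbf x=\mathbf 0$. Put all vertices that are not tight into one class, numbered 0.
2. While some vertex is not tight, perform the following *phase*.
   - (a) Repeat $T=\ell+1$ times. Give each vertex of each class the sorted list of the slacks of its edges within that class. Split the classes according to these lists. Number the new classes from 0, in lexicographic order of the old number and the list.
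   - (b) For each class $K$, let $\sigma_K$ be the least slack of an edge inside $K$, or $+\infty$ if there is none. For $i\in K$ put $b_i=\min(\sigma_K/2,\ \min_js_{ij})$, where $j$ runs over all neighbours of $i$.
   - (c) Apply Algorithm 2 to the vertices that are not tight and the edges joining different classes, with these caps and with the class numbers as colours.
   - (d) Add the solution $\mathbf y$ to $\mathbf x$, with $y_i=0$ at tight vertices. Update the slacks and delete the newly tight vertices from their classes.
3. Return $\mathbf x$.

Step (a) is a truncated colour refinement. Computing its stable partition is P-complete in general [9], so it matters that few repetitions suffice.

**Lemma 3.** *A phase preserves feasibility, and tight vertices remain tight. If a class at the end of the phase descends from a class $C$ at its start, then it has at most $2|C|/3$ vertices.*

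*Proof.* All slacks below are those at the start of the phase. An edge between different classes remains feasible by step (c). An edge inside a class $K$ has $y_i+y_j\le\sigma_K\le s_{ij}$. If one end of an edge is tight, that end does not move, and the other moves by at most $s_{ij}$. Feasibility is thus preserved. Both ends of an edge of slack zero are tight, so such an edge keeps slack zero.

Let
$$C=C_0\supseteq C_1\supseteq\dots\supseteq C_T=K$$
be a chain of classes produced by step (a). Since $\mathbf y$ solves the capped problem, each $i\in K$ becomes tight or has $y_i=\sigma_K/2$. If $\sigma_K=+\infty$, all of $K$ becomes tight.

Suppose then that $\sigma=\sigma_K$ is finite, and call an edge *short* if its slack is at most $\sigma$. Put
$$Z=\{i\in K:\ y_i=\sigma/2\}.$$
A short edge inside $Z$ has slack exactly $\sigma$, so both its ends become tight. Hence the vertices of $K$ that survive the phase lie in the set $Z'$ of vertices of $Z$ with no short edge inside $Z$.

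By construction, for $0\le t<T$ all vertices of $C_{t+1}$ have the same number $\delta_t$ of short edges into $C_t$. As $K$ contains a short edge,
$$d\ge\delta_0\ge\delta_1\ge\dots\ge\delta_{T-1}\ge1.$$
Since $2^{T-1}\ge2d$, there is an index $1\le t\le T-1$ with $\delta_{t-1}\le2\delta_t$.

We count the short edges between $Z'$ and $C_t\setminus Z$. Each vertex of $Z'$ belongs to $C_{t+1}$. It therefore has $\delta_t$ short edges into $C_t$, none of which ends in $Z$. Each vertex of $C_t\setminus Z$ has $\delta_{t-1}$ short edges into $C_{t-1}$, which contains $Z'$. Therefore
$$\delta_t|Z'|\le\delta_{t-1}|C_t\setminus Z|\le2\delta_t\,(|C|-|Z'|),$$
which gives $|Z'|\le2|C|/3$. □

*Proof of Theorem 1.* By Lemma 3, all classes are empty after $\lfloor\log_{3/2}N\rfloor+1$ phases. Then $\mathbf x$ is feasible and every vertex is tight, so the scaling is exact.

Step (a) takes $O(\ell^2)$ rounds, steps (b) and (d) take $O(1)$ rounds, and step (c) is bounded in Lemma 2. Since $\ell=O(\log N)$, both bounds on the number of rounds follow.

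Now consider an isomorphism between two weighted graphs of the form (1). It need not map rows to rows. By induction over the steps, it carries the vector $\mathbf x$, the tight vertices and the class numbers of one run to those of the other. For step (c) this is Lemma 2. The other steps use only slacks and class numbers.

Permuting the rows and columns of $\mathbf A$ induces such an isomorphism, and so does transposing $\mathbf A$. This proves 2 and 3. □

Each phase introduces only one halving of the logarithms. If the weights $w_{ij}$ are integers, all values of $\mathbf x$, $\mathbf y$ and the slacks are therefore dyadic rationals with $O(\log N)$ bits after the binary point.

### 2.5 Comparison with the earlier algorithms

Like Bunch's algorithm, Algorithm 1 is exact and does linear work, here in expectation. It replaces the sequential sweep by logarithmically many parallel steps.

Algorithms 1 and 3 can also be used to finish the KRU iteration while staying close to its answer. Let $\kappa$ be the ratio of the largest to the smallest nonzero magnitude, and let $\mathbf x^{(k)}$ be the $k$th KRU iterate. By (2), $\min_js_{ij}$ is at most $\frac12\log\kappa$ after the first step, and each later step reduces it by at least a half. Every feasible $\mathbf x\ge\mathbf x^{(k)}$ therefore satisfies
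$$0\le x_i-x_i^{(k)}\le2^{-k}\log\kappa\qquad(k\ge1).$$
This applies both to the KRU limit and to the output of our algorithms when they begin with $k$ steps (2) instead of one. The corresponding scaling factors then differ by a factor of at most $\kappa^{2^{-k}}$.

Algorithm 1 uses randomness, and Algorithm 3 uses global operations such as sorting. One or the other is necessary. Call a deterministic rule for symmetric matrices of order $n$ *$k$-local* if $x_i$ depends only on $n$ and on the unlabelled weighted graph induced by the vertices within distance $k$ of $i$, rooted at $i$. For example, $k$ steps of (2) form a $k$-local rule. The following proof uses Ramsey's theorem in the manner of Naor and Stockmeyer [18].

**Proposition 1.** *Let $k\ge1$ and $n\ge4k+2$. No $k$-local rule scales exactly all symmetric tridiagonal matrices of order $n$ with zero diagonal and with sub- and superdiagonal entries in $[1/2,1]$.*

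*Proof.* Suppose that such a rule exists. The graph is a path. Let $w_i$ be the weight of the edge $\{i,i+1\}$, and consider only inputs with $w_1<\dots<w_{n-1}$. There is a function $f$ such that
$$x_i=f(w_{i-k},\dots,w_{i+k-1}),\qquad k+1\le i\le n-k.$$

For $k+1\le i\le n-k-1$, whether $x_i+x_{i+1}=w_i$ is thus a property of the set $\{w_{i-k},\dots,w_{i+k}\}$, and it is the same property for each $i$. By Ramsey's theorem there is an infinite set $W\subseteq[0,\log2]$ whose subsets of size $2k+1$ either all have this property or all lack it.

Take the weights from $W$. Vertex $k+2$ must be tight, so the property holds for all these subsets. Hence
$$\sum_{i=k+1}^{n-k-1}(-1)^iw_i=\sum_{i=k+1}^{n-k-1}(-1)^i(x_i+x_{i+1})=\pm x_{k+1}\pm x_{n-k}.$$
The right side depends only on $w_1,\dots,w_{2k}$ and $w_{n-2k},\dots,w_{n-1}$. The weight $w_{2k+1}$ is not among these, but it occurs on the left.

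Since $W$ is infinite, it contains two increasing sequences of length $n-1$ that differ only in position $2k+1$. The identity cannot hold for both. □

## 3 Extensions to other norms

### 3.1 Background

For $1\le p<\infty$, the KRU iteration in the $p$-norm is equivalent to the iteration in the 1-norm on the matrix $(|a_{ij}|^p)$. We may therefore take $p=1$ and $\mathbf A\ge0$. If $r_i^{(k)}$ and $c_j^{(k)}$ are the row and column sums of $\mathbf A^{(k)}$, the iteration is
$$a_{ij}^{(k+1)}=\frac{a_{ij}^{(k)}}{\sqrt{r_i^{(k)}c_j^{(k)}}},\qquad \mathbf A^{(0)}=\mathbf A.\tag{7}$$
Theorem 1 of [14] shows that $\mathbf A^{(k)}$ converges when $\mathbf A$ is square and has *support*, that is, when a column permutation makes its diagonal positive.

For the alternating method of Sinkhorn and Knopp [20], recent work gives sharp and global rates when a scaling exists exactly or in the limit [11, 21]. Otherwise that method oscillates between two limit points, as shown by Gietl and Reffel [10] and by Baradat and Ventre [4]. We show that (7) always has a single limit. The proof uses monotonicity of relative entropy, in the tradition of Csiszár and Tusnády [8].

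### 3.2 Convergence analysis

For nonnegative arrays, write
$$\mathrm{KL}(X\,|\,Y)=\sum\big(x\log(x/y)-x+y\big),$$
where a term with $x=0$ equals $y$. Write $|X|$ for the sum of the entries. Let $\mathcal C$ be the cone of nonnegative matrices that vanish wherever $\mathbf A$ does.

**Theorem 3.** *Let $\mathbf A\ge0$ be an $m\times n$ matrix without a zero row or column. Then the limit $\mathbf S=\lim\mathbf A^{(k)}$ of (7) exists, and it has the following properties.*

1. *Its row sums $\rho_i$ and column sums $\gamma_j$ are positive and depend only on the pattern of $\mathbf A$. They satisfy $\rho_i\gamma_j\ge1$ wherever $\mathbf A$ is positive, with equality wherever $\mathbf S$ is positive.*
2. *It is the unique minimiser of $\mathrm{KL}(\,\cdot\,|\,\mathbf A)$ among the matrices of $\mathcal C$ with these sums.*
3. *It is doubly stochastic if and only if $\mathbf A$ is square and has support.*

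*Proof.* For $\mathbf X\in\mathcal C$ with row sums $\rho_i$ and column sums $\gamma_j$, put
$$\Phi(\mathbf X)=\sum_i(\rho_i\log\rho_i-\rho_i)+\sum_j(\gamma_j\log\gamma_j-\gamma_j).$$
This function is continuous and coercive on $\mathcal C$, so it has a minimiser $\mathbf X$. By strict convexity in the sums, all minimisers have the same $\boldsymbol\rho$ and $\boldsymbol\gamma$, and these depend only on the pattern. They are positive, since increasing an entry in a zero row or column has derivative $-\infty$.

The optimality conditions are $\log(\rho_i\gamma_j)\ge0$ when $a_{ij}>0$, with equality when $x_{ij}>0$. In particular,
$$\sum_i\rho_i\log\rho_i+\sum_j\gamma_j\log\gamma_j=\sum_{i,j}x_{ij}\log(\rho_i\gamma_j)=0.\tag{8}$$

Let $\mathbf B=\mathbf A^{(k)}$ have sums $\mathbf r$ and $\mathbf c$, and let $\mathbf B^+=\mathbf A^{(k+1)}$. The optimality conditions and the arithmetic-geometric mean inequality give
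$$|\mathbf B^+|\le\sum_{i,j}b_{ij}\sqrt{\frac{\rho_i\gamma_j}{r_ic_j}}\le\frac12\sum_{i,j}b_{ij}\Big(\frac{\rho_i}{r_i}+\frac{\gamma_j}{c_j}\Big)=|\mathbf X|.$$
Using (8), we obtain
$$\begin{aligned}\mathrm{KL}(\mathbf X|\mathbf B)-\mathrm{KL}(\mathbf X|\mathbf B^+)&=-\tfrac12\sum_i\rho_i\log r_i-\tfrac12\sum_j\gamma_j\log c_j+|\mathbf B|-|\mathbf B^+|\\&=\tfrac12\mathrm{KL}(\boldsymbol\rho|\mathbf r)+\tfrac12\mathrm{KL}(\boldsymbol\gamma|\mathbf c)+|\mathbf X|-|\mathbf B^+|\\&\ge\tfrac12\mathrm{KL}(\boldsymbol\rho|\mathbf r)+\tfrac12\mathrm{KL}(\boldsymbol\gamma|\mathbf c).\end{aligned}\tag{9}$$
Summing over $k$ shows that $\mathbf r^{(k)}\to\boldsymbol\rho$ and $\mathbf c^{(k)}\to\boldsymbol\gamma$.

The iterates are bounded, so they have an accumulation point $\mathbf S\in\mathcal C$. It has the sums $\boldsymbol\rho$ and $\boldsymbol\gamma$, and hence it minimises $\Phi$. By (9) with $\mathbf X=\mathbf S$, the sequence $\mathrm{KL}(\mathbf S|\mathbf A^{(k)})$ is nonincreasing. It tends to zero along a subsequence, and therefore along the whole sequence. This proves convergence and 1.

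Each $\mathbf A^{(k)}$ is a diagonal scaling of $\mathbf A$. For $\mathbf X\in\mathcal C$ with the same sums as $\mathbf S$, it follows that
$$\mathrm{KL}(\mathbf X|\mathbf A)-\mathrm{KL}(\mathbf S|\mathbf A)=\mathrm{KL}(\mathbf X|\mathbf A^{(k)})-\mathrm{KL}(\mathbf S|\mathbf A^{(k)})\ge-\mathrm{KL}(\mathbf S|\mathbf A^{(k)}).$$
Letting $k\to\infty$ proves 2, with uniqueness by strict convexity.

If $\mathbf A$ has support, then $\mathcal C$ contains a permutation matrix. This matrix minimises $\Phi$, because $t\log t-t$ is least at $t=1$. So $\mathbf S$ is doubly stochastic. The converse follows from Birkhoff's theorem. □

By 1, the row sums are constant on each connected component of the bipartite graph of $\mathbf S$, and the column sums are their reciprocals. A component with $m'$ rows and $n'$ columns thus has row sums $\sqrt{n'/m'}$ and column sums $\sqrt{m'/n'}$. So the iteration equilibrates rectangular and structurally singular matrices block by block.

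## 4 Conclusion

In exact arithmetic, a matrix without a zero row or column can be scaled exactly in the ∞-norm in polylogarithmic parallel time, while preserving symmetry and independence of permutations. A deterministic local method cannot achieve this, whereas either randomness or global operations suffice. In the finite $p$-norms, the KRU iteration converges without any further structural assumption.

We have made no numerical experiments and no analysis of rounding errors. Algorithm 1 is the natural candidate for implementation. Algorithm 3 is mainly of theoretical interest, since for moderate tolerances the KRU iteration has the smaller bound on the number of rounds. We do not know whether the bound in Theorem 1 can be lowered to $O(\log N)$.

## A Deterministic selection of colours

The procedure below is the method of conditional expectations for pairwise terms, in a form close to that of Luby [16].

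**Lemma 4.** *In the setting of Section 2.3, a set $S$ with $\Psi(S)\ge3h/32$ can be computed in $O(\ell\log N)$ rounds. The set depends only on $N$, $q$ and the coefficients in (5).*

*Proof.* For $\pi>0$, put
$$\Psi_\pi(S)=\pi\sum_{c\in S}\alpha_c-\pi^2\sum_{\{c,c'\}\subseteq S}\beta_{cc'}.$$
Start with the set $S$ of all colours and $\pi=1/(4q)$. By (6), $\Psi_\pi(S)\ge3h/32$.

Suppose that $S$ is split into $S^+$ and $S^-$ so that the pairs within the two parts carry at most half of the $\beta$-weight of $S$. Then
$$\Psi_{2\pi}(S^+)+\Psi_{2\pi}(S^-)\ge2\Psi_\pi(S).$$
Replace $S$ by the part with the larger value, taking $S^+$ in a tie, and double $\pi$. After $\log_2(4q)=O(\ell)$ such steps we have $\pi=1$, and $S$ is as required.

To find the split, set $\varepsilon_c=1$ on $S$ and $\varepsilon_c=0$ elsewhere. For $t=1,\dots,\lceil\log_2N\rceil$, divide the colour numbers into consecutive blocks of length $2^t$. For every block $B$, with halves $B_0$ and $B_1$, compute in parallel
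$$X_B=\sum_{c\in B_0,\ c'\in B_1}\beta_{cc'}\,\varepsilon_c\varepsilon_{c'}.$$
If $X_B>0$, reverse all the signs in $B_1$.

Each pair of colours occurs in exactly one such sum, and later reversals preserve its product. At the end, therefore, $\sum\beta_{cc'}\varepsilon_c\varepsilon_{c'}\le0$. The sets $S^\pm=\{c:\varepsilon_c=\pm1\}$ give the split.

It remains to compute these sums without listing all pairs. Finding the keys, the sets $R_j$ and the representatives takes $O(\ell)$ rounds. The binomial terms of (4) contribute
$$\sum_{j\text{ heavy}}\Big(\sum_{c\in R_j\cap B_0}\varepsilon_c\Big)\Big(\sum_{c\in R_j\cap B_1}\varepsilon_c\Big)$$
to $X_B$. For the other terms, let $\mu_i$ count the pairs $(j,c)$ represented by $i$. Each pair $(i,c')$ with $c'\in\Gamma_i$ contributes $\mu_i\,\varepsilon_{\chi(i)}\varepsilon_{c'}$ to the block, if any, whose halves separate $\chi(i)$ from $c'$.

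The lists $R_j$ and $\Gamma_i$ have total length $O(\mathrm{nnz})$. So all the $X_B$ for one value of $t$ are obtained in $O(1)$ rounds of sorting and segmented sums. The values $\Psi_{2\pi}(S^\pm)$ are obtained in the same way from the counts $|R_j\cap S^\pm|$ and $|\Gamma_i\cap S^\pm|$. The total is $O(\ell\log N)$ rounds, and every decision is a function of the stated data. □
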